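\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title{\bf A short convergence proof for randomized batch-sampling Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie and Yang proved a scale-invariant bound on the mean squared error of the block Kaczmarz method under an arbitrary static sampling rule. Their proof rests on six lemmas. We derive the same theorem, with the same hypotheses and constants, from a one-line inequality. The rows of each sampled block are rescaled so that the block has norm at most one, and the block is then applied to the step just taken. This bounds the length of the step from below, and the weighted matrix in the theorem is simply the mean Gram matrix of the rescaled block. The same inequality gives the relaxed bounds of Xie and Yang, and gives their averaged rate without concentration inequalities. We also show that the averaged rate holds for the mean error, and almost surely, without their covariance condition, whereas it can fail for every higher moment.
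\end{abstract}

\section{Introduction}
\label{sec:intro}

We are concerned with a consistent linear system
\begin{equation}
\label{eq:system}
Ax=b,\qquad 0\neq A\in\R^{m\times n},\quad b\in\range(A).
\end{equation}
Such systems arise in tomography, signal processing and machine learning, often at sizes for which only a few rows of $A$ can be handled at a time. The method of Kaczmarz \cite{Kac} projects the current iterate onto the hyperplane of one equation. Strohmer and Vershynin \cite{SV} proved that a suitable random choice of that equation gives linear convergence in mean square.

The block method, which goes back to Elfving \cite{Elf}, enforces several equations at once. If $\tau^{(k)}$ lists the rows chosen at step $k$, and $A_\tau$, $b_\tau$ consist of the rows of $A$, $b$ listed in $\tau$, the update is
\begin{equation}
\label{eq:update}
x^{(k+1)}=x^{(k)}+A_{\tau^{(k)}}^{\dagger}\bigl(b_{\tau^{(k)}}-A_{\tau^{(k)}}x^{(k)}\bigr).
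\end{equation}

Needell and Tropp \cite{NT} obtained a linear rate for blocks drawn uniformly from a row paving. Gower and Richt\'arik \cite{GR} and Gower et al.\ \cite{GMMN} expressed the rate for general sampling through the expected projector $\E(A_\tau^\dagger A_\tau)$. Necoara \cite{Nec} analyzed an averaged block method under general sampling by means of a diagonally weighted Gram matrix of $A$. Chen and Powell \cite{CP} studied other moments of the error and almost sure rates.

More recently, Xie and Yang \cite{XY} introduced the randomized batch-sampling Kaczmarz (RBSK) framework, in which the block is a random tuple of row indices with any fixed joint distribution. Their main result \cite[Theorem 5.1]{XY} bounds the mean squared error in terms of a matrix $A^\T D^2A$, where the diagonal matrix $D$ depends on the marginal distributions and on a free row scaling $S$. The bound also exploits the fact that each iterate solves the block used just before, as Bai and Wu \cite{BW} had done for single rows. Xie and Yang later carried the same proof over to coordinate descent \cite{XY2}. We know of no other proof of their theorem.

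\subsection{Motivation and contributions}

Two observations lie behind this paper. First, the proof in \cite{XY}, like that in \cite{NT}, starts from the pseudoinverse formula for the step and estimates it from below. It therefore has to move the scaling through a pseudoinverse and control the singular values of the result. Yet the step depends on the block only through its null space, so we may use any convenient matrix with that null space, and we need not invert it. Second, if the rows of this matrix are normalized before any expectation is taken, each row can be made to depend on a single sampled index. Averaging then needs only linearity.

These observations lead to the following contributions.
\begin{itemize}
\item[\textbf{1.}] \textbf{A short proof of the RBSK convergence theorem.}

We prove \cite[Theorem 5.1]{XY} in full (Theorem \ref{thm:main}). The key estimate is that, if $\|C\|_2\le1$ and $e'$ is the orthogonal projection of $e$ onto $\nul(C)$, then
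\[
\|Ce\|_2^2=\|C(e-e')\|_2^2\le\|e-e'\|_2^2=\|e\|_2^2-\|e'\|_2^2.
\]
This is a standard fact about contractions, and the outer scheme (Pythagoras' theorem, averaging, a Rayleigh quotient) is that of \cite{SV,NT,GR,XY}. What we add is the observation that one choice of $C$ replaces the chain of lemmas in \cite{XY}; see Remark \ref{rem:compare}.

\item[\textbf{2.}] \textbf{One argument for all the worst-case bounds.}

Two other choices of $C$ give \cite[Corollary 5.1 and Theorem 5.2]{XY}. A third gives a bound that no scaling $S$ can improve (Corollary \ref{cor:other}).

\item[\textbf{3.}] \textbf{The averaged rate without concentration inequalities.}

In \cite[Theorem 5.3]{XY}, a minimum over batches is replaced by an average, using Hoeffding's inequality and a covariance condition. We obtain this bound by taking one expectation. We also prove that the averaged rate holds unconditionally for the first moment of the error and almost surely (Theorem \ref{thm:avg}). To our knowledge, these unconditional statements are new.
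\end{itemize}

\subsection{Organization}

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:method} recalls the method. Section \ref{sec:lemma} contains our only lemma, from which Section \ref{sec:theorems} deduces the convergence theorems. Section \ref{sec:example} tests their sharpness on an example, and Section \ref{sec:concl} concludes.

\section{Preliminaries and Notations}
\label{sec:prelim}

We write $[m]=\{1,\ldots,m\}$, $A^{(j)}$ for the $j$th row of $A$, $G^\dagger$ for the Moore--Penrose pseudoinverse, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\preceq$ for the Loewner order. The set of invertible diagonal $m\times m$ matrices is $\mathbb{DR}^{m\times m}$. The least-norm solution of \eqref{eq:system} is $x_\star=A^\dagger b\in\range(A^\T)$, and the error is $e^{(k)}=x^{(k)}-x_\star$. The symbol $\E_k$ stands for expectation given $\tau^{(0)},\ldots,\tau^{(k-1)}$, so that $\E_0=\E$.

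As in \cite{XY}, $\lambda_{\min}$ is the smallest \emph{positive} eigenvalue of a positive semidefinite matrix. Such a matrix $H\ne0$ is positive definite on $\range(H)$. Hence, if the columns of $W$ are an orthonormal basis of a nonzero subspace $\cW\subseteq\range(H)$, the Rayleigh principle reads
\begin{equation}
\label{eq:rayleigh}
\lambda_{\min}(H)=\min_{y\in\range(H),\ \|y\|_2=1}y^\T Hy,
\qquad
\lambda_{\min}(W^\T HW)=\min_{y\in\cW,\ \|y\|_2=1}y^\T Hy.
\end{equation}
When $\cW=\{0\}$ we set $\lambda_{\min}(W^\T HW)=1$. Below, this case occurs only for a batch that solves the whole system in one step.

\section{The RBSK Method}
\label{sec:method}

\begin{definition}[\cite{XY}]
\label{def:batch}
A \textsc{batch-sampling} of batch-size $q$ is a random vector $\tau=(\tau_1,\ldots,\tau_q)\in[m]^q$, with joint distribution $\bP$, whose marginals $p_{ij}=\Pr(\tau_i=j)$ satisfy $\sum_{i=1}^qp_{ij}>0$ for every $j\in[m]$. We put $P_i=\diag(p_{i1},\ldots,p_{im})$.
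\end{definition}

The entries of $\tau$ may be dependent and may repeat. Let $\Omega$ be the support of $\bP$. The condition on the marginals says that every row of $A$ occurs in some $\tau\in\Omega$. The RBSK method draws $\tau^{(0)},\tau^{(1)},\ldots$ independently from $\bP$ and applies \eqref{eq:update}.

Let the columns of $W_\tau$ be an orthonormal basis of
\[
\cW_\tau=\range(A^\T)\cap\nul(A_\tau),
\]
which is the orthogonal complement of $\range(A_\tau^\T)$ in $\range(A^\T)$. Since $b_\tau=A_\tau x_\star$, the update reads $e^{(k+1)}=(I-A_{\tau^{(k)}}^\dagger A_{\tau^{(k)}})e^{(k)}$, that is,
\begin{equation}
\label{eq:projection}
e^{(k+1)}\text{ is the orthogonal projection of }e^{(k)}\text{ onto }\nul(A_{\tau^{(k)}}).
\end{equation}
Each step changes the error by a combination of rows of $A$. Thus, if $x^{(0)}\in\range(A^\T)$, then
\begin{equation}
\label{eq:location}
e^{(0)}\in\range(A^\T),\qquad e^{(k)}\in\cW_{\tau^{(k-1)}}\quad(k\ge1).
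\end{equation}

It remains to recall the weights of \cite{XY}. For $S=\diag(s_1,\ldots,s_m)\in\mathbb{DR}^{m\times m}$, let $\beta^S=\max_{\tau\in\Omega}\|(SA)_\tau\|_2^2$ and
\[
\beta^S_{i,j}=
\begin{cases}
\max\bigl\{\|(SA)_\tau\|_2^2:\ \tau\in\Omega,\ \tau_i=j\bigr\},&p_{ij}>0,\\
\beta^S,&p_{ij}=0.
\end{cases}
\]
The positive diagonal matrix $D$ is defined by
\begin{equation}
\label{eq:D}
D^2=S^\T\Bigl(\sum_{i=1}^qB_{S;i}^{-1}P_i\Bigr)S,
\qquad B_{S;i}=\diag\bigl(\beta^S_{i,1},\ldots,\beta^S_{i,m}\bigr).
\end{equation}
A weight $\beta^S_{i,j}$ can vanish only if $A^{(j)}=0$. We then replace it by $1$; the value chosen has no effect on $DA$.

\section{Main Lemma}
\label{sec:lemma}

Every bound in this paper comes from the following lemma.

\begin{lemma}
\label{lem:main}
For each $\tau\in\Omega$, let $C_\tau$ be a matrix such that
\begin{equation}
\label{eq:admissible}
\|C_\tau\|_2\le1\qquad\text{and}\qquad\nul(C_\tau)=\nul(A_\tau).
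\end{equation}
Put $H=\E(C_\tau^\T C_\tau)$, $\eta=\lambda_{\min}(H)$ and $\xi_\tau=\lambda_{\min}(W_\tau^\T HW_\tau)$. Then $0<\eta\le\xi_\tau\le1$, and for $x^{(0)}\in\range(A^\T)$ the RBSK errors satisfy
\begin{equation}
\label{eq:onestep}
\E\|e^{(1)}\|_2^2\le(1-\eta)\|e^{(0)}\|_2^2,
\qquad
\E_k\|e^{(k+1)}\|_2^2\le(1-\xi_{\tau^{(k-1)}})\|e^{(k)}\|_2^2\quad(k\ge1).
\end{equation}
\end{lemma}

\noindent{\em Proof.}
Write $e=e^{(k)}$, $e'=e^{(k+1)}$ and $C=C_{\tau^{(k)}}$. By \eqref{eq:projection} we have $Ce'=0$ and $e'\perp e-e'$, so
\begin{equation}
\label{eq:key}
\|Ce\|_2^2=\|C(e-e')\|_2^2\le\|e-e'\|_2^2=\|e\|_2^2-\|e'\|_2^2.
\end{equation}
Averaging over $\tau^{(k)}$, which is independent of the earlier batches, gives $\E_k\|e'\|_2^2\le\|e\|_2^2-e^\T He$.

Since $y^\T Hy=\E\|C_\tau y\|_2^2$, we have $0\preceq H\preceq I$ and $\nul(H)=\bigcap_{\tau\in\Omega}\nul(A_\tau)=\nul(A)$. Hence $\range(H)=\range(A^\T)\supseteq\cW_\tau$, and \eqref{eq:rayleigh} gives $0<\eta\le\xi_\tau\le1$. By \eqref{eq:rayleigh} and \eqref{eq:location}, $e^\T He$ is at least $\eta\|e\|_2^2$ if $k=0$, and at least $\xi_{\tau^{(k-1)}}\|e\|_2^2$ if $k\ge1$.
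\hfill$\square$

\section{Main Theorems}
\label{sec:theorems}

Theorem \ref{thm:main} is the main theorem of \cite{XY}, and Remarks \ref{rem:strength} and \ref{rem:compare} compare its statement and proof with the original. The rest of the section is not needed for that proof. Corollary \ref{cor:other} collects further worst-case bounds, and Theorem \ref{thm:avg} treats the averaged rate.

\begin{theorem}[{Xie and Yang \cite[Theorem 5.1]{XY}}]
\label{thm:main}
Let the system \eqref{eq:system} be consistent with $A\ne0$, let $\tau\sim\bP$ be a batch-sampling, and let $x^{(0)}\in\range(A^\T)$. For $S\in\mathbb{DR}^{m\times m}$ and $D$ as in \eqref{eq:D}, put
\[
\eta=\lambda_{\min}(A^\T D^2A),\qquad
\xi=\min_{\tau\in\Omega}\lambda_{\min}(W_\tau^\T A^\T D^2AW_\tau).
\]
Then the RBSK iterates converge to $x_\star$ in mean square, and
\begin{align}
\E\|x^{(1)}-x_\star\|_2^2&\le\Bigl[\inf_S(1-\eta)\Bigr]\|x^{(0)}-x_\star\|_2^2,
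\label{eq:first}\\
\E\|x^{(k+1)}-x_\star\|_2^2&\le\Bigl[\inf_S(1-\xi)\Bigr]\E\|x^{(k)}-x_\star\|_2^2&&(k\ge1),
\label{eq:later}\\
\E\|x^{(k+1)}-x_\star\|_2^2&\le\Bigl[\inf_S(1-\xi)\Bigr]^k\Bigl[\inf_S(1-\eta)\Bigr]\|x^{(0)}-x_\star\|_2^2&&(k\ge0),
\label{eq:total}
\end{align}
where each infimum is over $\mathbb{DR}^{m\times m}$.
\end{theorem}

\noindent{\em Proof.}
Fix $S$, and let $C_\tau$ be the $q\times n$ matrix whose $i$th row is
\[
\frac{s_{\tau_i}}{\sqrt{\beta^S_{i,\tau_i}}}\,A^{(\tau_i)}.
\]
For $\tau\in\Omega$, it is obtained by dividing each row of $(SA)_\tau$ by a positive number no smaller than $\|(SA)_\tau\|_2$. Hence \eqref{eq:admissible} holds. As the $i$th row depends only on $\tau_i$,
\[
\E(C_\tau^\T C_\tau)=\sum_{i=1}^q\sum_{j=1}^mp_{ij}\frac{s_j^2}{\beta^S_{i,j}}\,(A^{(j)})^\T A^{(j)}=A^\T D^2A.
\]
Now apply Lemma \ref{lem:main}. Using $\xi_\tau\ge\xi$ in \eqref{eq:onestep}, and taking expectations and then the infimum over $S$, gives \eqref{eq:first} and \eqref{eq:later}. Since $0<\xi\le1$, induction gives \eqref{eq:total}, whose right-hand side tends to zero.
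\hfill$\square$

\begin{remark}
\label{rem:strength}
In {\rm\cite{XY}} the infima are written as minima; our formulation does not presuppose that they are attained. The proof uses only that the weights are positive and that $\beta^S_{i,\tau_i}\ge\|(SA)_\tau\|_2^2$ on $\Omega$. It is therefore unchanged if the maxima defining the weights run over $[m]^q$ instead of $\Omega$.
\end{remark}

\begin{remark}
\label{rem:compare}
The proof in {\rm\cite{XY}} uses six lemmas, in three pairs.
\begin{itemize}
\item Lemmas A.1 and A.2 there bound a pseudoinverse from below by a singular value decomposition, and show that $A^\dagger y=(SA)^\dagger Sy$ on $\range(A)$. Neither is needed here, because \eqref{eq:key} applies the scaled block instead of inverting it.
\item Lemmas 4.1 and A.3 there separate the residual from the random block norm by conditioning on each index $\tau_i$ in turn. Here the rows are normalized first, and only linearity of expectation is used.
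\item Lemmas 4.2 and A.4 there give the two eigenvalue bounds, the former through a full-rank factorization of $DA$ adapted to the batch. Here both are the Rayleigh principle, because $\nul(H)=\nul(A)$.
\end{itemize}
\end{remark}

Let $\tau_{\mathrm E}$ be the set of distinct entries of $\tau$, and let $\widehat P$ be the diagonal matrix with entries $\Pr(j\in\tau_{\mathrm E})$. Parts (a) and (b) below are \cite[Corollary 5.1]{XY} and \cite[Theorem 5.2]{XY}. We do not need the counting argument of \cite[Lemma 4.3]{XY}, nor the assumption $p_{ij}>0$ made in \cite[Theorem 5.2]{XY}.

\begin{corollary}
\label{cor:other}
Theorem \ref{thm:main} remains true when $A^\T D^2A$ is replaced by any of the following matrices:
\begin{itemize}
\item[\rm(a)] $A^\T S^\T\widehat PSA/\beta^S$;
\item[\rm(b)] $A^\T S^\T B_S^{-1}\widehat PSA$, if the possible values of $\tau_{\mathrm E}$ partition $[m]$, where $B_S$ is diagonal and its $j$th entry is $\|(SA)_T\|_2^2$ for the part $T$ containing $j$ (or $1$ if $A_T=0$);
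\item[\rm(c)] $H_\star=\E(A_\tau^\dagger A_\tau)$.
\end{itemize}
Moreover, every matrix $H$ in Lemma \ref{lem:main} satisfies $H\preceq H_\star$. Hence the bounds from {\rm(c)} are at least as sharp as those from Theorem \ref{thm:main}, {\rm(a)} and {\rm(b)}, for every $S$.
\end{corollary}

\noindent{\em Proof.}
In the proof of Theorem \ref{thm:main}, take for $C_\tau$, respectively,
\[
\frac{(SA)_{\tau_{\mathrm E}}}{\sqrt{\beta^S}},\qquad
\frac{(SA)_{\tau_{\mathrm E}}}{\|(SA)_{\tau_{\mathrm E}}\|_2},\qquad
A_\tau^\dagger A_\tau,
\]
where the second matrix is $0$ for a zero block. Each choice satisfies \eqref{eq:admissible}; for the first, note that deleting repeated rows does not increase the norm. In each case $\E(C_\tau^\T C_\tau)$ is the stated matrix, as one sees in (a) and (b) by summing over rows.

Finally, \eqref{eq:admissible} implies $\|C_\tau y\|_2^2=\|C_\tau A_\tau^\dagger A_\tau y\|_2^2\le y^\T A_\tau^\dagger A_\tau y$ for every $y$. Averaging gives $H\preceq H_\star$, and \eqref{eq:rayleigh} compares the constants.
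\hfill$\square$

\begin{remark}
The number $\lambda_{\min}(H_\star)$ is the sketch-and-project constant of {\rm\cite{GR,GMMN}}, so {\rm(c)} combines their bound with the restriction to $\cW_\tau$ from {\rm\cite{XY}}. The advantage of $A^\T D^2A$ over $H_\star$ is that $D$ is diagonal and involves only norms of blocks.
\end{remark}

We turn to the averaged constant $\bar\xi=\E(\xi_\tau)$, which is at least $\min_{\tau\in\Omega}\xi_\tau$.

\begin{theorem}
\label{thm:avg}
In the setting of Lemma \ref{lem:main}, and in particular for $H=A^\T D^2A$ with any $S\in\mathbb{DR}^{m\times m}$, the following hold.
\begin{itemize}
\item[\rm(i)] For $k\ge1$, let $c_k=\cov\bigl(\xi_{\tau^{(k-1)}},\|e^{(k)}\|_2^2\bigr)$. Then
\[
\E\|e^{(k+1)}\|_2^2\le(1-\bar\xi)\,\E\|e^{(k)}\|_2^2-c_k.
\]
\item[\rm(ii)] For $k\ge0$, whatever the signs of these covariances,
\[
\bigl(\E\|e^{(k+1)}\|_2\bigr)^2\le(1-\bar\xi)^k(1-\eta)\|e^{(0)}\|_2^2.
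\]
Moreover, $\limsup_{k\to\infty}\|e^{(k)}\|_2^{2/k}\le1-\bar\xi$ almost surely.
\end{itemize}
\end{theorem}

\noindent{\em Proof.}
For (i), take expectations in \eqref{eq:onestep} and use $\E\bigl(\xi_{\tau^{(k-1)}}\|e^{(k)}\|_2^2\bigr)=\bar\xi\,\E\|e^{(k)}\|_2^2+c_k$.

For (ii), put $u_0=(1-\eta)^{1/2}\|e^{(0)}\|_2$ and $u_k=(1-\xi_{\tau^{(k-1)}})^{1/2}\|e^{(k)}\|_2$ for $k\ge1$. Then \eqref{eq:onestep} says that $\E_k\|e^{(k+1)}\|_2^2\le u_k^2$ for all $k\ge0$. The Cauchy--Schwarz inequality gives $\E_k\|e^{(k+1)}\|_2\le u_k$ and
\[
\E_ku_{k+1}\le\bigl(\E_k(1-\xi_{\tau^{(k)}})\bigr)^{1/2}\bigl(\E_k\|e^{(k+1)}\|_2^2\bigr)^{1/2}\le(1-\bar\xi)^{1/2}u_k.
\]
Hence $\E\|e^{(k+1)}\|_2\le\E u_k\le(1-\bar\xi)^{k/2}u_0$, which is the stated bound.

The passage to an almost sure rate is standard; compare \cite{CP}. For $\theta>(1-\bar\xi)^{1/2}$, the sum $\sum_k\theta^{-k}\|e^{(k)}\|_2$ has finite expectation and is therefore finite almost surely. Thus $\limsup_k\|e^{(k)}\|_2^{1/k}\le\theta$ almost surely. Now let $\theta$ decrease to $(1-\bar\xi)^{1/2}$ along a sequence.
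\hfill$\square$

\begin{remark}
Theorem 5.3 of {\rm\cite{XY}} bounds $\E\|e^{(k+1)}\|_2^2$ by $(1+\epsilon-\bar\xi)\,\E\|e^{(k)}\|_2^2$ with probability at least $1-\delta$. It assumes that the sample covariance of $\xi_{\tau^{(k-1)}}$ and $\|e^{(k)}\|_2^2$, over sufficiently many independent draws of $\tau^{(k-1)}$, is nonnegative. We read this as an almost sure assumption, since the proof there takes full expectations. Given the earlier batches, the sample covariance over any $\ell\ge2$ draws is an unbiased estimator of
\[
\E_{k-1}\bigl(\xi_{\tau^{(k-1)}}\|e^{(k)}\|_2^2\bigr)-\bar\xi\,\E_{k-1}\|e^{(k)}\|_2^2,
\]
so its expectation is $c_k$. The assumption thus implies $c_k\ge0$, and part {\rm(i)} gives the bound with $\epsilon=\delta=0$ for every $S$ that satisfies it.
\end{remark}

\section{An Exact Example}
\label{sec:example}

Numerical comparisons of the bounds can be found in \cite[Section 6]{XY}. Here we use a system for which every quantity can be computed by hand. Let $A=I_2$, $b=0$, $x^{(0)}=(1,0)^\T$ and $q=1$, with
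\[
\Pr(\tau=1)=t,\qquad\Pr(\tau=2)=1-t,\qquad0<t<\tfrac12.
\]
For every $S$ we have $A^\T D^2A=\diag(t,1-t)$. The spaces $\cW_1$ and $\cW_2$ are the second and the first coordinate axis, so $\xi_1=1-t$ and $\xi_2=t$. Therefore
\[
\eta=\xi=t,\qquad\bar\xi=2t(1-t).
\]
The error equals $x^{(0)}$ until the first row is drawn, and is zero afterwards. Hence $\E\|e^{(k)}\|_2^r=(1-t)^k$ for every $r>0$.

With $r=2$, all three inequalities of Theorem \ref{thm:main} are equalities. Since $1-t>1-\bar\xi$, the term $c_k$ cannot be dropped from Theorem \ref{thm:avg}(i). More generally, $(\E\|e^{(k)}\|_2^r)^{2/r}$ decreases at each step by the factor
\[
(1-t)^{2/r}=1-\frac{2t}{r}+O(t^2),\qquad\text{whereas}\qquad1-\bar\xi=1-2t+2t^2.
\]
For each $r>1$, the first number exceeds the second when $t$ is small. The first moment in Theorem \ref{thm:avg}(ii) is therefore the highest one that obeys the averaged rate in general.

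\section{Conclusions}
\label{sec:concl}

The convergence theorem of Xie and Yang follows from inequality \eqref{eq:key}, applied to the sampled block with suitably normalized rows. Their relaxed bounds correspond to other normalizations, and the best choice in \eqref{eq:admissible} is the orthogonal projector onto the row space of the block. Their averaged rate always holds for the mean error and almost surely, while for the mean squared error it needs an additional hypothesis. It would be useful to have conditions on $A$ and $\bP$, checkable before the iteration starts, that guarantee $c_k\ge0$.

\begin{thebibliography}{99}

\bibitem{BW}
Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, \emph{SIAM J. Sci. Comput.} 40 (2018), A592--A606.

\bibitem{CP}
X. Chen and A. M. Powell, Randomized subspace actions and fusion frames, \emph{Constr. Approx.} 43 (2016), 103--134; arXiv:1403.6190.

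\bibitem{Elf}
T. Elfving, Block-iterative methods for consistent and inconsistent linear equations, \emph{Numer. Math.} 35 (1980), 1--12.

\bibitem{GMMN}
R. M. Gower, D. Molitor, J. Moorman and D. Needell, On adaptive sketch-and-project for solving linear systems, \emph{SIAM J. Matrix Anal. Appl.} 42 (2021), 954--989; arXiv:1909.03604.

\bibitem{GR}
R. M. Gower and P. Richt\'arik, Randomized iterative methods for linear systems, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 1660--1690.

\bibitem{Kac}
S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, \emph{Bull. Int. Acad. Polon. Sci. Lett. A} 35 (1937), 355--357.

\bibitem{Nec}
I. Necoara, Faster randomized block Kaczmarz algorithms, \emph{SIAM J. Matrix Anal. Appl.} 40 (2019), 1425--1452.

\bibitem{NT}
D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, \emph{Linear Algebra Appl.} 441 (2014), 199--221.

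\bibitem{SV}
T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.

\bibitem{XY}
D.-Y. Xie and X. Yang, Randomized batch-sampling Kaczmarz methods for solving linear systems, arXiv:2511.09872 (2025). Numbering follows the version dated April 21, 2026.

\bibitem{XY2}
D.-Y. Xie and X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685 (2026).

\end{thebibliography}

\end{document}
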